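\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}

\title[The limit MLE of a sample stabilisation]{The limit MLE of a sample stabilisation:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the main theorem of B\'erczi, Hamilton, Reichenbach and Seigal on stabilised samples in directed Gaussian graphical models. Pythagoras' theorem decides when the maximum likelihood estimate (MLE) given a stabilisation is an MLE given the original sample. One row operation on the normal equations shows that the MLE converges as the perturbation shrinks to zero, and gives a closed formula for the limit. We also correct two points in the original statements: the treatment of vertices without parents, and a factor in the limit formula.
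\end{abstract}

\maketitle

\section{Introduction}

We revisit a method for choosing a maximum likelihood estimate (MLE) when the data do not determine one. Let $\KK$ be $\mathbb{R}$ or $\mathbb{C}$. A sample of $n$ observations of $m$ variables is a matrix $f\in\KK^{n\times m}$. If $f$ has a kernel, then a directed Gaussian graphical model may have many MLEs given $f$, or none. Motivated by complete collineations, B\'erczi, Hamilton, Reichenbach and Seigal \cite[Definition 5.2]{BHRS23} call $\widetilde f=f+f'$ a \emph{stabilisation} of $f$ if
\begin{equation}\label{eq:stab}
\im f'\subseteq(\im f)^\perp\qquad\text{and}\qquad \ker f'=(\ker f)^\perp .
\end{equation}
They show that $\widetilde f(\epsilon):=f+\epsilon f'$ has a unique MLE for $\epsilon\neq0$, and that this MLE converges as $\epsilon\to0$. The limit is an MLE given $f$ whenever there is one.

\medskip
\textbf{Why is there a short proof?}
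The edge weights of the MLE solve normal equations whose matrix can become singular at $\epsilon=0$. However, the equations that are lost in the limit are exactly divisible by $|\epsilon|^2$. Dividing them by $|\epsilon|^2$ and adding them back gives an equivalent system that stays invertible at $\epsilon=0$. The limit is then found by setting $\epsilon=0$.

\medskip
\textbf{Main results.}
Let $\Gcal$ be a directed acyclic graph (DAG) on $\{1,\dots,m\}$. A vertex is a \emph{child} if it has a parent, and a \emph{source} otherwise. The DAG model attaches to each vertex $i$ a vector of edge weights $\lambda_i=(\lambda_{ij})_{j\to i}$ and a variance $\omega_i>0$. The likelihood is maximised over each pair $(\lambda_i,\omega_i)$ separately, and we call a maximising pair an \emph{MLE at $i$}; see Section~\ref{sec:prelim}.

Write $f_i$ and $v_i$ for the $i$-th columns of $f$ and $f'$. Let $A_i$ and $E_i$ be the matrices with columns $(f_j)_{j\to i}$ and $(v_j)_{j\to i}$. Let $\overline{f_i}$ be the orthogonal projection of $f_i$ onto $\im A_i$, and let $P_i$ be the orthogonal projector onto $\ker A_i$. Angle brackets denote linear span and $*$ denotes conjugate transpose.

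\begin{theorem}[{cf.\ \cite[Theorem 1.1]{BHRS23}}]\label{thm:main}
Let $\widetilde f=f+f'$ be a stabilisation of a sample $f\in\KK^{n\times m}$. In the DAG model on $\Gcal$:
\begin{enumerate}[(a)]
\item there is exactly one MLE given $\widetilde f$;
\item for each vertex $i$, the MLE at $i$ given $\widetilde f$ is an MLE at $i$ given $f$ if and only if
\begin{equation}\label{eq:cond}
v_i\in\langle v_j:j\to i\rangle\quad\text{and}\quad \overline{f_i}+v_i\in\langle f_j+v_j:j\to i\rangle;
\end{equation}
\item there is exactly one MLE given $\widetilde f(\epsilon)$ for each $\epsilon\neq0$, and as $\epsilon\to0$ it converges to the \emph{limit MLE}, with components
\begin{equation}\label{eq:formula}
\lambda_i=(A_i^*A_i+P_iE_i^*E_i)^{-1}(A_i^*f_i+P_iE_i^*v_i),\qquad
\omega_i=\tfrac1n\|f_i-\overline{f_i}\|^2;
\end{equation}
\item if an MLE given $f$ exists, then the limit MLE is one.
\end{enumerate}
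\end{theorem}

We state (b) vertex by vertex because the original wording needs a correction. It says that the whole MLE given $\widetilde f$ is an MLE given $f$ exactly when \eqref{eq:cond} holds at all child vertices. This is true, by (b), if the variances of the sources are left out of the comparison. If they are included, then \eqref{eq:cond} is needed at all vertices, as Example~\ref{ex:source} shows. Part (b) settles both readings.

The other two headline results of \cite{BHRS23}, on parameter spaces and on linear regression, follow in a few lines each (Corollaries~\ref{cor:varieties} and~\ref{cor:star}).

\medskip
\textbf{Related work.}
The only earlier proof of Theorem~\ref{thm:main} that we know is in \cite[Sections 5--8]{BHRS23}. Convergence is argued there in two ways: by estimates for projections onto nearby subspaces, and by an induction on the derivatives of an adjugate matrix. A further argument, using limits in a Grassmannian and continuity of pseudo-inverses, identifies the limit as an MLE.

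Identity \eqref{eq:q} below turns the convergence statement into a classical one, known in numerical analysis as the method of weighting \cite[Chapter 22]{LH74}. Van Loan \cite{VL85} analyses that method with the generalised singular value decomposition, and Stewart \cite{Ste97} with the QR decomposition. Convergence also follows, without a formula, from the compactness argument for penalty methods \cite{FM68}. When $v_i=0$ the limit is given by Eld\'en's weighted pseudo-inverse \cite{Eld82}, whose formula also involves the projector onto the kernel; see also \cite[Theorems 3.1 and 3.8]{Li24}. Using such a projector to make a singular leading coefficient invertible is a standard device for matrix pencils of index one \cite{GM86}.

We claim no novelty for that device, or for the convergence in Lemma~\ref{lem:limit}. Our contribution is the resulting proof of Theorem~\ref{thm:main}. It obtains the existence and the value of the limit in the same step, with no matrix factorisation, pseudo-inverse, estimate, induction or compactness argument. None of our proofs relies on the works cited above.

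\medskip
\textbf{Organisation.}
Section~\ref{sec:prelim} reduces maximum likelihood to least squares. Section~\ref{sec:stab} proves Theorem~\ref{thm:main}(a) and (b). Section~\ref{sec:systems} carries out the row operation, and Section~\ref{sec:limitproof} deduces Theorem~\ref{thm:main}(c) and (d), completing the proof. The rest of Section~\ref{sec:limit} and Section~\ref{sec:star} draw consequences.

\section{Statistical preliminaries}\label{sec:prelim}

The DAG model on $\Gcal$ consists of the centred Gaussians on $\KK^m$ with covariance
\[
\Sigma=(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-*}.
\]
Here $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_m)$ with $\omega_i>0$, and $\Lambda=(\lambda_{ij})$ has $\lambda_{ij}=0$ unless $j\to i$. As in \cite{BHRS23}, an MLE is a pair $(\Lambda,\Omega)$ that maximises the likelihood.

Let $Y\in\KK^{n\times m}$ be a sample with columns $Y_1,\dots,Y_m$. An MLE given $Y$ minimises $\log\det\Sigma+\frac1n\sum_y y^*\Sigma^{-1}y$, where $y$ runs over the $n$ observations. Acyclicity gives $\det(I-\Lambda)=1$, so this function equals
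\[
\sum_{i=1}^m\Big(\log\omega_i+\frac{r_i(\lambda_i)}{n\omega_i}\Big),
\qquad\text{where}\quad r_i(x):=\Big\|Y_i-\sum_{j\to i}x_jY_j\Big\|^2 .
\]
An \emph{MLE at $i$} is a minimiser of the $i$-th summand. The summands have disjoint sets of variables, so an MLE is a choice of an MLE at every vertex. The next lemma is standard; compare \cite[Theorem 4.9]{MRS21}.

\begin{lemma}\label{lem:ls}
The pair $(\lambda_i,\omega_i)$ is an MLE at $i$ if and only if $n\omega_i=r_i(\lambda_i)=\min r_i>0$.
\end{lemma}

\begin{proof}
The function $r_i$ attains its minimum, by orthogonal projection. For $r>0$, the function $\omega\mapsto\log\omega+r/(n\omega)$ has the unique minimiser $r/n$, and its minimum $1+\log(r/n)$ is strictly increasing in $r$. For $r=0$ it is unbounded below.
\end{proof}

\section{The MLE given a stabilisation}\label{sec:stab}

Fix a vertex $i$ and abbreviate
\[
A=A_i,\quad E=E_i,\quad P=P_i,\quad b=f_i,\quad \overline b=\overline{f_i},\quad v=v_i,\quad \rho=\|b-\overline b\|^2 .
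\]
At a source the matrices are empty and $\overline b=0$; the arguments below include this case. Put $t=|\epsilon|^2$. The images of $f$ and $f'$ are orthogonal, and $b-\overline b$ is orthogonal to $\im A$. By Pythagoras' theorem, the function $r_i$ of the sample $\widetilde f(\epsilon)$ is therefore
\begin{equation}\label{eq:q}
q_t(x):=\|b-Ax\|^2+t\|v-Ex\|^2=\rho+\|\overline b-Ax\|^2+t\|v-Ex\|^2 .
\end{equation}
The sample $f$ itself corresponds to $t=0$, and $\min q_0=\rho$.

\begin{lemma}[Theorem~\ref{thm:main}(a)]\label{lem:unique}
For $\epsilon\neq0$ the columns of $\widetilde f(\epsilon)$ are linearly independent, and there is exactly one MLE given $\widetilde f(\epsilon)$. Its component at $i$ is $\big(x(t),\,q_t(x(t))/n\big)$, where $x(t)$ is the unique minimiser of $q_t$.
\end{lemma}

\begin{proof}
Since the images of $f$ and $f'$ are orthogonal, $\ker\widetilde f(\epsilon)=\ker f\cap\ker f'=0$. Independence of the columns implies that $q_t$ has a unique minimiser and a positive minimum. Apply Lemma~\ref{lem:ls}.
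\end{proof}

\begin{proposition}[Theorem~\ref{thm:main}(b)]\label{prop:iff}
The following are equivalent:
\begin{enumerate}[(i)]
\item the MLE at $i$ given $\widetilde f$ is an MLE at $i$ given $f$;
\item there is a vector $x$ with $Ax=\overline b$ and $Ex=v$;
\item condition \eqref{eq:cond} holds at $i$.
\end{enumerate}
A vector $x$ as in (ii) equals $x(t)$ for every $t>0$.
\end{proposition}

\begin{proof}
If (i) holds, then comparing variances gives $q_1(x(1))=\rho$. So $x(1)$ satisfies (ii), by \eqref{eq:q}. Conversely, by \eqref{eq:q} a vector $x$ as in (ii) minimises every $q_t$ with $t\geq0$, with value $\rho$. Hence $x=x(t)$ for $t>0$, and the MLE at $i$ given $\widetilde f$ is $(x,\rho/n)$. In particular $\rho>0$, and Lemma~\ref{lem:ls} gives (i).

Condition \eqref{eq:cond} says that $v\in\im E$ and $\overline b+v\in\im(A+E)$, so (ii) implies (iii). If $\overline b+v=(A+E)x$, then $\overline b-Ax=Ex-v$ lies in $\im f\cap\im f'=0$. So (iii) implies (ii).
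\end{proof}

\begin{example}[The sources matter]\label{ex:source}
Let $\Gcal$ be $1\to3\leftarrow2$, and take
\[
f=\begin{pmatrix}1&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
f'=\begin{pmatrix}0&0&0\\0&0&0\\1&-1&0\end{pmatrix}.
\]
Then \eqref{eq:stab} holds. Condition \eqref{eq:cond} holds at the only child vertex, because $\overline{f_3}=v_3=0$. But the estimated variances are $(\frac13,\frac13,\frac13)$ given $f$ and $(\frac23,\frac23,\frac13)$ given $\widetilde f$. So the MLE given $\widetilde f$ is not an MLE given $f$.

For any DAG, imposing \eqref{eq:cond} at all vertices forces the $v_i$ to vanish one after another, starting from the sources. Thus the whole MLE given $\widetilde f$ is an MLE given $f$ only when $f'=0$. This is why the comparison at child vertices is the interesting one.
\end{example}

\section{Limits of solutions to the normal equations}\label{sec:systems}

\begin{lemma}\label{lem:limit}
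Let $A,E\in\KK^{n\times p}$ satisfy $\ker A\cap\ker E=0$, and let $b,v\in\KK^n$. Let $P$ be the orthogonal projector onto $\ker A$, and set
\[
M=A^*A+PE^*E,\qquad w=A^*b+PE^*v .
\]
For $t>0$, let $x(t)$ minimise $\|b-Ax\|^2+t\|v-Ex\|^2$. Then $M$ is invertible, $x(t)$ tends to $x(0):=M^{-1}w$ as $t\to0$, and $x(0)$ minimises $\|b-Ax\|^2$.
\end{lemma}

\begin{proof}
The vector $x(t)$ satisfies the normal equations
\begin{equation}\label{eq:normal}
(A^*A+tE^*E)\,x(t)=A^*b+tE^*v .
\end{equation}
Multiply on the left by $I+t^{-1}P$. Since $PA^*=(AP)^*=0$, we obtain
\begin{equation}\label{eq:regular}
(M+tE^*E)\,x(t)=w+tE^*v .
\end{equation}
Suppose that $Mz=0$. Then $PE^*Ez=PMz=0$, and hence also $A^*Az=0$. So $Az=0$, that is, $z=Pz$. Now $\|Ez\|^2=z^*PE^*Ez=0$, and therefore $z\in\ker A\cap\ker E=0$.

Thus $M$ is invertible. Matrix inversion is continuous at $M$, so \eqref{eq:regular} gives $x(t)\to M^{-1}w$. Letting $t\to0$ in \eqref{eq:normal} gives $A^*Ax(0)=A^*b$, which says that $x(0)$ minimises $\|b-Ax\|^2$.
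\end{proof}

\section{The MLE in the limit}\label{sec:limit}

\subsection{The limit and its value}\label{sec:limitproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
By Lemma~\ref{lem:unique}, the MLE given $\widetilde f(\epsilon)$ exists and is unique. The same lemma shows that $A+E$ is injective, so $\ker A\cap\ker E=0$. By Lemma~\ref{lem:limit}, the component at $i$ satisfies
\[
\big(x(t),\,q_t(x(t))/n\big)\longrightarrow\big(x(0),\,q_0(x(0))/n\big)=\big(M^{-1}w,\ \rho/n\big),
\]
which is \eqref{eq:formula}. If an MLE given $f$ exists, then $\rho>0$ at every vertex. Since $x(0)$ minimises $q_0$, Lemma~\ref{lem:ls} shows that the limit is an MLE given $f$.
\end{proof}

\begin{remark}
The limiting edge weights minimise $q_0$ even when no MLE given $f$ exists; in that case some limiting variance is zero. By \eqref{eq:regular}, the convergence has rate $O(|\epsilon|^2)$. The second condition in \eqref{eq:stab} was used only through $\ker f\cap\ker f'=0$, so Theorem~\ref{thm:main} holds under this weaker assumption.
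\end{remark}

\subsection{How does the formula compare with the original one?}

In \cite[Section 7.2]{BHRS23} the limit is described using $C(t)=A^*A+tE^*E$, its adjugate $B(t)=\adj C(t)$, and the expansions
\[
\det C(t)=\sum_k c_kt^k,\qquad B(t)(A^*b+tE^*v)=\sum_k D_kt^k .
\]
There $b$ and $v$ are first projected onto $\im A$ and $\im E$, which changes neither $A^*b$ nor $E^*v$. We recover that description, and find that its index depends only on $f$.

\begin{corollary}\label{cor:adj}
The least $l$ with $c_l\neq0$ is $l=\dim\ker A$, and $x(0)=D_l/c_l$. If $l\geq1$, then
\begin{equation}\label{eq:adj}
x(0)=\frac{B^{(l)}(0)\,A^*b+l\,B^{(l-1)}(0)\,E^*v}{\tr\big(B^{(l-1)}(0)\,E^*E\big)} .
\end{equation}
\end{corollary}

\begin{proof}
Put $l=\dim\ker A$. Taking determinants in $(I+t^{-1}P)\,C(t)=M+tE^*E$ gives
\[
\det C(t)=t^l(1+t)^{-l}\det(M+tE^*E).
\]
So the first non-zero coefficient is $c_l=\det M$. By \eqref{eq:normal} we have $\det C(t)\,x(t)=\sum_kD_kt^k$. After division by $t^l$, the left side tends to $c_lx(0)$ as $t\to0$. Hence $D_k=0$ for $k<l$, and $D_l=c_lx(0)$. Finally, the numerator of \eqref{eq:adj} is $l!\,D_l$ by the Leibniz rule, and the denominator is $l!\,c_l$ by Jacobi's formula $(\det C)'=\tr(BE^*E)$.
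\end{proof}

The formula printed in \cite[Proposition 8.1(b)]{BHRS23} omits the factor $l$ in \eqref{eq:adj}. The factor is needed: if $A=0$ and $E^*E=I_p$, then $x(t)=E^*v$ for all $t$, whereas the printed formula gives $E^*v/p$.

\subsection{Which stabilisations select a given MLE?}

\begin{corollary}[{cf.\ \cite[Theorem 1.2]{BHRS23}}]\label{cor:varieties}
Let $\alpha=(\lambda_i,\omega_i)_i$ be an MLE given $f$.
\begin{enumerate}[(a)]
\item The set $X_f$ of matrices $f'$ satisfying \eqref{eq:stab} is Zariski open in a linear subspace of $\KK^{n\times m}$.
\item For $f'\in X_f$, the MLE given $f+f'$ agrees with $\alpha$ at $i$ if and only if $E_i\lambda_i=v_i$.
\item For $f'\in X_f$, the limit MLE is $\alpha$ if and only if $P_iE_i^*(E_i\lambda_i-v_i)=0$ for every child $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
The linear equations $f^*f'=0$ and $f'f^*=0$ say that $\im f'\subseteq(\im f)^\perp$ and $(\ker f)^\perp\subseteq\ker f'$. Given these, the second inclusion is an equality exactly when $\ker f\cap\ker f'=0$, that is, when $f+f'$ has rank $m$. This proves (a).

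By Lemma~\ref{lem:ls} we have $A\lambda_i=\overline b$ and $\omega_i=\rho/n$. So (b) follows from Proposition~\ref{prop:iff}. Part (c) follows from \eqref{eq:formula}, because $M\lambda_i-w=PE^*(E\lambda_i-v)$.
\end{proof}

Since $P_i$ depends only on $f$, the equations in (b) and (c) are respectively linear and quadratic in $f'$, and they define closed subvarieties of $X_f$. By Corollary~\ref{cor:adj}, those in (c) cut out the same set as the equations $c_l\lambda_i=D_l$ of \cite[(8.2)]{BHRS23}. Over $\mathbb{C}$, both of these systems involve conjugates and are to be read as real algebraic equations.

\section{Linear regression}\label{sec:star}

Let $\Gcal$ be the star with edges $j\to m$ for all $j<m$.

\begin{corollary}[{cf.\ \cite[Theorem 1.3]{BHRS23}}]\label{cor:star}
Suppose that an MLE given $f$ exists, and let $\alpha$ be the one of least $2$-norm. For every stabilisation $\widetilde f$, the MLE given $\widetilde f$ has the same edge weights and the same variance $\omega_m$ as $\alpha$, and the limit MLE equals $\alpha$.
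\end{corollary}

\begin{proof}
Take $i=m$. All MLEs given $f$ have the same variances. So the weight vector of $\alpha$ is the shortest solution $x$ of $Ax=\overline b$, which is the solution in $(\ker A)^\perp$. Since an MLE exists, $b\notin\im A$. Hence $\ker f=\ker A\times\{0\}$, and \eqref{eq:stab} gives $\ker f'=(\ker A)^\perp\times\KK$. Therefore $Ex=0=v$. Now apply Proposition~\ref{prop:iff} and Theorem~\ref{thm:main}(d).
\end{proof}

As Example~\ref{ex:source} shows, the variances of the sources need not agree with those of $\alpha$ before passing to the limit.

\end{document}
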